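\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\BB}{\mathbb B}
\newcommand{\XX}{\mathcal X}
\newcommand{\Ss}{\mathcal S}
\newcommand{\JJ}{\mathcal J}
\newcommand{\FF}{\mathcal F}
\newcommand{\Xh}{\widehat{\mathcal X}}

\title{Secure Set-based State Estimation without a Noise Model:\\
The Exact Redundancy Threshold for Independent Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

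\begin{abstract}
We determine how much sensor redundancy is needed to certify state sets when the dynamics and the measurement noise law are both unknown, no state is ever measured, and all data may be attacked. The sensor maps are known and possibly nonlinear, and $d$ is the least number of sensors that distinguish two states. An attacker who sees the noise corrupts $p$ fixed sensors and $q$ further sensors that may change at every step. The noise is i.i.d.\ in time, independent across sensors, and has median zero. Under a regularity condition that holds for linear sensors and on compact state domains, we prove that sets which shrink with the realized noise can have vanishing worst-case exclusion probability if and only if $d\ge 2p+4q+2$. With a known noise bound, the threshold is $2p+2q+1$. When our condition holds, the optimal exclusion probability at time $N$ has order $N^{-\gamma}$, where $\gamma=(d-2p-2q)/(2q+1)>1$, and that of any exclusion after time $N$ has order $N^{1-\gamma}$. For linear sensors and symmetric noise, we also find the exact smallest ratio of estimation error to noise level that can be certified over an infinite horizon.
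\end{abstract}

\section{Introduction}

A set-based estimator turns a description of the uncertainty into a set that contains the state \citep{BertsekasRhodes1971,MilaneseVicino1991}. Data-driven methods have reduced how much of this description must be supplied. \citet{PantazisChong2026} certify both inclusion and diameter of state sets from noisy input-output trajectories, with no model of the dynamics and no state measurements. They need linear sensors and a known bound or distribution for the measurement noise, and they leave nonlinear sensors and secure estimation open. The conformal method of \citet{HuangEtAl2026} similarly needs a known noise quantile when only outputs are recorded. Yet the measurement noise is the difference between an output and a function of the state, so a user who never observes the state cannot sample it. We ask whether the sensors can instead certify one another, even when some of them are attacked.

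In secure estimation, the state can be recovered under $q$ attacked sensors exactly when any two states are distinguished by at least $2q+1$ sensors \citep{FawziEtAl2014,ChongEtAl2015}. The least such number of sensors is the security index \citep{ChongKuijper2016}. Secure set-based estimators use known noise bounds \citep{Marzullo1990,NiaziEtAl2023}, and secure Kalman filters use a known noise law \citep{MishraEtAl2017}. Point estimators can be accurate without either \citep{YangLv2021}, but their error bounds involve the unknown noise level and so cannot be evaluated. Without attacks, noise bounds have been estimated within linear model classes \citep{LauricellaFagiano2020}, and noise symmetry gives exact confidence regions for a constant parameter \citep{CsajiEtAl2015}. In our problem the state may change arbitrarily at every step, and the noise level must be learned from the attacked outputs. The attacker thus gains a second strategy, which is to make the sensors look more accurate than they are.

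Certification is known to be harder than estimation in adaptive and robust statistics \citep{RobinsVaart2006,LuoGao2024}, and moving faults have been studied in distributed agreement \citep{Garay1994}. To our knowledge, the redundancy needed to certify state sets without a noise model has not been determined. We settle this question for an attacker who sees the noise and corrupts $p$ fixed and $q$ moving sensors. With $d$ denoting the security index of the sensing map, we prove the following.
\begin{enumerate}
\item \emph{The threshold.} Let the sensors be regular in the sense of Assumption~\ref{ass:sensors}, and let the noise be i.i.d.\ in time, independent across sensors, and of median zero. Sets that shrink with the realized noise can be certified if and only if $d\ge2p+4q+2$. Below this value, every such estimator can be made to exclude the state with probability at least $1/2$ at every step (Theorem~\ref{thm:main}). Not knowing the noise therefore costs one unit of redundancy against a fixed attacker and doubles the redundancy needed against a moving one.
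\item \emph{The optimal rate.} At and above the threshold, the minimax exclusion probability at time $N$ has order $N^{-\gamma}$, with $\gamma=(d-2p-2q)/(2q+1)$. Since $\gamma>1$, one attacked closed-loop trajectory gives a guarantee for all future times (Theorem~\ref{thm:main}). For linear sensors and $N$ independent experiments, an $N^{-\gamma}$ certificate holds under arbitrary temporal dependence of the noise (Corollary~\ref{cor:batch}).
\item \emph{The optimal size.} Let the sensors be linear and the noise be symmetric, i.i.d.\ in time, and dependent only within unknown groups of at most $g$ sensors. We give the exact smallest ratio of error to noise level that admits an infinite-horizon certificate. It is finite if and only if $d\ge2p+4q+g+1$ (Theorem~\ref{thm:gain}).
\end{enumerate}
The main step is Lemma~\ref{lem:key}, which shows that at the threshold an attacker can no longer consistently hide large noise on more than $2q$ sensors. Our setting does not contain that of \citet{PantazisChong2026}. Their sets are predicted from inputs alone and allow arbitrary dependence across sensors, whereas ours use the current outputs and rely on independence in place of a noise model.

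\emph{Notation}: Let $\Ss:=\{1,\ldots,S\}$, with complements taken in $\Ss$. Outputs are measured in the maximum norm $\|\cdot\|$ and states in the Euclidean norm $\|\cdot\|_2$, whose closed balls are $\BB(x,r)$. We write $z_{0:k}:=(z(0),\ldots,z(k))$. For a block vector $z=(z_s)_{s\in\Ss}$ and $J\subseteq\Ss$, the trimmed norm $[z]_{J,i}$ is the largest of the numbers $\|z_s\|$, $s\in J$, after the $i$ largest have been removed, and is zero if $|J|\le i$. Thus $[z]_{J,i}\le t$ means that at most $i$ blocks in $J$ have norm above $t$. With $[z]_i:=[z]_{\Ss,i}$, we have
\begin{equation}\label{eq:trim}
[z+z']_{J,i+j}\le[z]_{J,i}+[z']_{J,j},\qquad [z]_{i+|J^c|}\le[z]_{J,i}.
\end{equation}
Probability spaces are complete, and $\Gamma$ is the gamma function.

\section{Problem Formulation}

For $k\ge0$, we study the system
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
x(k+1)&=f(x(k),u(k),w(k)),\\
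y_s(k)&=h_s(x(k))+v_s(k)+a_s(k),\qquad s\in\Ss,
\end{aligned}
\right.
\end{equation}
with state $x(k)\in\XX\subseteq\R^{n_x}$, input $u(k)$ and disturbance $w(k)$. Sensor $s$ has output $y_s(k)\in\R^{n_s}$, noise $v_s(k)$ and attack signal $a_s(k)$. We drop the index $s$ for stacked quantities. Nothing is known about $f$ or $w$. The choice $f(x,u,w)=w$ is allowed, so every sequence in $\XX$ is a possible state trajectory.

The \emph{security index} of $h$ is $d:=\min_{x\ne x'}|\{s:h_s(x)\ne h_s(x')\}|$. Its quantitative counterparts are the nondecreasing functions
\begin{align*}
\omega_i(t)&:=\sup\{\|x-x'\|_2:\ x,x'\in\XX,\ [h(x)-h(x')]_i\le t\},\\
\psi(t)&:=\sup\{\|h(x)-h(x')\|:\ x,x'\in\XX,\ [h(x)-h(x')]_{d-1}\le t\}.
\end{align*}

\begin{assumption}\label{ass:sensors}
The set $\XX$ is closed and has at least two points. The map $h$ is known, continuous and injective. The functions $\omega_{d-1}$ and $\psi$ are finite and tend to zero as $t\downarrow0$. \hfill$\square$
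\end{assumption}

The last condition is automatic when $\XX$ is compact, because $[h(x)-h(x')]_{d-1}$ is continuous and vanishes only if $x=x'$. It is also automatic for \emph{linear sensors}, by which we mean $\XX=\R^{n_x}$ and $h(x)=Cx$ with $\operatorname{rank}C=n_x$. In that case $\omega_i(t)=t\,\omega_i(1)$ and $\psi(t)=t\,\psi(1)$ for $t>0$. Moreover, $\omega_i(1)$ is finite exactly when $C$ keeps full column rank after any $i$ sensors are removed, that is, when $i<d$.

\begin{assumption}\label{ass:attack}
For known integers $p,q\ge0$ with $2p<S$, there is an unknown set $A\subseteq\Ss$ with $|A|=p$ such that $[a(k)]_{A^c,q}=0$ for all $k$. \hfill$\square$
\end{assumption}

The attacker thus controls $p$ sensors permanently and selects $q$ more at each step. The attack may be unbounded and may depend on the states and on the noise of all sensors. No attack-free training period is assumed.

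\begin{assumption}\label{ass:noise}
For every $k$, the noise $v(k)$ is independent of $\FF_k:=\sigma(x_{0:k},v_{0:k-1})$ and has the same unknown law $\mu=\mu_1\otimes\cdots\otimes\mu_S$. Every scalar component $\xi$ of $v(k)$ satisfies $\Pp\{\xi\ge0\}\ge1/2$ and $\Pp\{\xi\le0\}\ge1/2$. \hfill$\square$
\end{assumption}

The laws $\mu_s$ may differ, and they need not have densities, moments or bounded support. Causal feedback from the attacked outputs is allowed. Some centering and some independence are unavoidable, since for linear sensors a bias or a common noise term of the form $Ce$ looks exactly like a change of state.

An \emph{estimator} assigns a set $\Xh_k\subseteq\XX$ to each record $(u_{0:k-1},y_{0:k})$. To rule out uninformative sets, we require the error to be controlled by the realized noise level $\bar v_k:=\max_{j\le k}\|v(j)\|$, which the estimator does not know.

\begin{definition}\label{def:gain}
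Let $\Lambda:[0,\infty)\to[0,\infty)$ be nondecreasing. An estimator has \emph{gain} $\Lambda$ if
$\Xh_k\subseteq\BB(x(k),\Lambda(\bar v_k))$ for all $k$, all input, state and noise sequences, and all attacks satisfying Assumption~\ref{ass:attack}. It is \emph{tight} if it has a gain with $\Lambda(r)\to0$ as $r\downarrow0$. \hfill$\square$
\end{definition}

In particular, the diameter of $\Xh_k$ is always at most $2\Lambda(\bar v_k)$, whatever the size of the attack. We measure reliability by the worst-case exclusion probabilities
\[
\VV_N(\Xh):=\sup\Pp\{x(N)\notin\Xh_N\},\qquad
\VV_{>N}(\Xh):=\sup\Pp\{\exists k>N:\ x(k)\notin\Xh_k\}.
\]
The suprema are over all dynamics, disturbances, controllers, noise laws and attacks that satisfy Assumptions~\ref{ass:attack} and~\ref{ass:noise}. We consider only estimators for which these events are measurable. The problem is to decide when a tight estimator can drive these probabilities to zero, and how fast.

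\section{Characterizing the State Sets Compatible with Attacked Outputs}

We first reduce the problem to the study of one estimator for each gain.

\begin{definition}\label{def:explanation}
A pair $(x'_{0:k},r)\in\XX^{k+1}\times[0,\infty)$ is an \emph{explanation} of $y_{0:k}$, of \emph{level} $r$, if there is a set $B\subseteq\Ss$ with $|B|=p$ such that $[y(j)-h(x'(j))]_{B^c,q}\le r$ for all $j\le k$. \hfill$\square$
\end{definition}

Given $\Lambda$, we intersect over all explanations of $y_{0:k}$ to obtain
\begin{equation}\label{eq:canonical}
\XX^\Lambda_k:=\XX\cap\bigcap_{(x'_{0:k},r)}\BB\bigl(x'(k),\Lambda(r)\bigr).
\end{equation}
The event $x(k)\notin\XX_k^\Lambda$ is measurable, since it is defined by the projection of a Borel set.

\begin{proposition}\label{prop:largest}
An estimator has gain $\Lambda$ if and only if $\Xh_k\subseteq\XX^\Lambda_k$ for every record.
\end{proposition}
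\begin{proof}
If $(x'_{0:k},r)$ is an explanation, then $y_{0:k}$ is produced by the states $x'_{0:k}$, a noise sequence bounded by $r$, and an admissible attack. Gain $\Lambda$ therefore forces $\Xh_k\subseteq\BB(x'(k),\Lambda(r))$. The converse holds because $(x_{0:k},\bar v_k)$ is itself an explanation.
\end{proof}

The intersection in \eqref{eq:canonical} need not be computed. An inclusion guarantee for $\XX_k^\Lambda$ holds simultaneously for all the balls, so any algorithm that finds an explanation obtains the a posteriori error bound $\Lambda(r)$. For linear sensors, an explanation of least level is found by storing, for each $B$, the running maximum of $\min_{x'}[y(j)-Cx']_{B^c,q}$. This takes $\binom Sp\binom{S-p}q$ linear programs per step and gives a ball of radius at most $\Lambda(\bar v_k)$.

The next result describes the explanations that an attacker can create. It is the usual splitting argument from error correction. Let $\JJ$ be the family of subsets of $\Ss$ of size $S-2p$, and let $M:=|\JJ|=\binom S{2p}$. For $J\in\JJ$, consider the condition
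\begin{equation}\label{eq:fit}
[h(x(j))+v(j)-h(x'(j))]_{J,2q}\le r\qquad\text{for all }j\le k.
\end{equation}

\begin{proposition}\label{prop:attack}
(i) Under Assumption~\ref{ass:attack}, every explanation satisfies \eqref{eq:fit} for some $J\in\JJ$.
(ii) For each $J\in\JJ$ and each sequence $x'$ in $\XX$, there is an attack satisfying Assumption~\ref{ass:attack} under which $(x'_{0:k},r)$ is an explanation whenever \eqref{eq:fit} holds. Its value $a(j)$ depends only on $J$, $x(j)$, $v(j)$ and $x'(j)$.
\end{proposition}
\begin{proof}
Let $z(j):=h(x(j))+v(j)-h(x'(j))$, so that $y(j)-h(x'(j))=z(j)+a(j)$. For (i), choose $J\in\JJ$ disjoint from $A\cup B$ and apply \eqref{eq:trim}. For (ii), split $J^c$ into sets $A$ and $B$ of size $p$. Put $a_s(j):=-z_s(j)$ on $A$ and on the $\min\{q,|J|\}$ sensors of $J$ with the largest $\|z_s(j)\|$, and $a_s(j):=0$ elsewhere. Then $[z(j)+a(j)]_{B^c,q}=[z(j)]_{J,2q}$.
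\end{proof}

Proposition~\ref{prop:attack} recovers the classical benchmark. If a noise bound $r$ is known, the smallest set sure to contain $x(k)$ consists of the final states of all explanations of level $r$. By (i), these states lie within
\begin{equation}\label{eq:known}
\omega_{2p+2q}(2r)
\end{equation}
of $x(k)$. This bound is sharp by (ii), applied with $v_s=(h_s(x')-h_s(x))/2$ wherever this has norm at most $r$ and $v_s=0$ elsewhere. It tends to zero with $r$ exactly when $d\ge2p+2q+1$. The same condition makes any explanation of level at most $\bar v_k$ an accurate point estimate. What remains is to certify that accuracy from the observed level, which the attacker may push far below $\bar v_k$.

\section{Bounding the Measurement Noise from Attacked Residuals}

Let $m:=2q+1$. For $J\in\JJ$, define the residual
\[
\rho_J(x,v):=\inf_{x'\in\XX}\,[h(x)+v-h(x')]_{J,2q}.
\]
By \eqref{eq:fit}, this is the part of the noise that cannot be hidden. The function $\rho_J$ is upper semicontinuous, hence Borel. If $d>2p+4q$, the infimum is attained, because two points $x'$ with value at most $t$ are within $\omega_{d-1}(2t)$ of each other, so the sublevel sets are compact. For linear sensors, $\rho_J(x,v)=\rho_J(v):=\min_e[v-Ce]_{J,2q}$ does not depend on $x$, and the minimum is attained for every $d$.

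A single noise vector can be large and have zero residual, for example $v=Ce$. The following lemma shows that, under a product law, this cannot be much more likely than a large residual. Its proof exchanges coordinates with an independent copy, as in proofs of the Efron--Stein inequality \citep{Steele1986}. Define
\[
\nu(r):=r+\psi\bigl(3r+3\psi(2r)\bigr).
\]

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:sensors} hold with $d\ge2p+4q+2$, and let $v$ have a law $\mu$ as in Assumption~\ref{ass:noise}. For all $J\in\JJ$, $x\in\XX$ and $r\ge0$,
\[
\Pp\{[v]_{J,2q}>\nu(r)\}\le4m\,\Pp\{\rho_J(x,v)>r\}.
\]
\end{lemma}
\begin{proof}
Put $\delta:=\Pp\{\rho_J(x,v)>r\}$, $\eta:=\psi(2r)$ and $t:=3r+3\eta$. Call the vectors $h(x')-h(x)$, $x'\in\XX$, \emph{shifts}, and note that zero is a shift. Since $2p+2m-1\le d-1$, any two shifts satisfy
\begin{equation}\label{eq:rigid}
[z-z']_{J,2m-1}\le b\quad\Longrightarrow\quad\|z-z'\|\le\psi(b).
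\end{equation}
Call a noise vector $\tilde v$ \emph{quiet} if $\rho_J(x,\tilde v)\le r$. A quiet vector has a \emph{fit} $(z,E)$, meaning a shift $z$ and a set $E\subseteq J$ with $|E|\le m-1$ such that $\|\tilde v_s-z_s\|\le r$ on $J\setminus E$.

\emph{Step 1: a chain of vectors with law $\mu$.} Let $v'$ be an independent copy of $v$, and let
\[
U:=\{s\in J:\ \|v_s-v'_s\|>2r+2\eta\}.
\]
For $i=0,\ldots,2m-1$, let $U_i$ consist of the first $\min\{i,|U|\}$ elements of $U$. Let $v^i$ equal $v'$ on $U_i$ and $v$ elsewhere, so $v^0=v$. For a fixed set $I$, exchanging $v_s$ and $v'_s$ for all $s\in I$ preserves both the law of $(v,v')$ and the set $U$. Hence $\Pp\{U_i=I,\ v^i\in\cdot\,\}=\Pp\{U_i=I,\ v\in\cdot\,\}$, and summing over $I$ shows that $v^i$ has law $\mu$. The event $\mathcal H$ that all $v^i$ are quiet therefore satisfies $\Pp(\mathcal H^c)\le2m\delta$.

\emph{Step 2: the fits do not drift along the chain.} Suppose that $\mathcal H$ occurs, and let $(z^i,E_i)$ be any fit of $v^i$. We show by induction that
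\begin{equation}\label{eq:induction}
U_i\subseteq E_0\cup E_i\qquad\text{and}\qquad\|z^i-z^0\|\le\eta.
\end{equation}
This is clear for $i=0$. For $i\ge1$, the vectors $v^i$ and $v^{i-1}$ differ in at most one sensor. Outside that sensor and $E_{i-1}\cup E_i$, we have $\|z^i_s-z_s^{i-1}\|\le2r$ on $J$. There are at most $2m-1$ exceptions, so \eqref{eq:rigid} gives $\|z^i-z^{i-1}\|\le\eta$, and hence $\|z^i-z^0\|\le2\eta$. A sensor $s\in U_i\setminus(E_0\cup E_i)$ would then satisfy
\[
\|v'_s-v_s\|\le\|v^i_s-z^i_s\|+\|z^i_s-z^0_s\|+\|z^0_s-v_s\|\le2r+2\eta,
\]
which contradicts $s\in U$. Thus $U_i\subseteq E_0\cup E_i$. It follows that $v^i=v$ on $J\setminus(E_0\cup E_i)$, so $\|z^i_s-z^0_s\|\le2r$ there. A second application of \eqref{eq:rigid} improves $2\eta$ to $\eta$, which proves \eqref{eq:induction}.

For $i=2m-1$, \eqref{eq:induction} gives $|U_i|\le2m-2$, so $U_i=U$. Then $\|v'_s-v^i_s\|\le2r+2\eta$ on $J$, and $\|v'_s-z^0_s\|\le t$ on $J\setminus E_i$. We conclude that, on $\mathcal H$, every fit $(z^0,E_0)$ of $v$ satisfies
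\begin{equation}\label{eq:transfer}
[v'-z^0]_{J,m-1}\le t.
\end{equation}

\emph{Step 3: centering.} Condition on a value of $v$ with $[v]_{J,2q}>\nu(r)=r+\psi(t)$. We claim that $\mathcal H$ fails with conditional probability at least $1/2$. This is immediate if $v$ is not quiet. Otherwise, fix a fit $(z^0,E_0)$ of $v$. By \eqref{eq:trim}, $\|z^0\|>\psi(t)$. By \eqref{eq:rigid} with $z'=0$, at least $2m$ sensors $s\in J$ have $\|z^0_s\|>t$. For each of them, apply the median condition to a component where $\|z^0_s\|$ is attained. This gives $\|v'_s-z^0_s\|>t$ with probability at least $1/2$. These events are independent, so with probability at least $1/2$ at least $m$ of them occur. In that case \eqref{eq:transfer} fails, which proves the claim. Therefore $\frac12\Pp\{[v]_{J,2q}>\nu(r)\}\le\Pp(\mathcal H^c)\le2m\delta$.
\end{proof}

We also need two standard facts. The second is a version of the tolerance limit argument of \citet{Wilks1941}.

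\begin{lemma}\label{lem:tail}
If $Z$ is a finite sum of independent Bernoulli variables and $n\ge m\ge1$ are integers, then $\Pp\{Z\ge n\}\le\Pp\{Z\ge m\}^{n/m}$.
\end{lemma}
\begin{proof}
The sequence $Q(i):=\Pp\{Z\ge i\}$, $i\in\mathbb Z$, is the convolution of the indicator of $\{i\le0\}$ with the Bernoulli laws. Convolution preserves log-concavity of sequences without internal zeros \citep{KeilsonGerber1971}, so $Q$ is log-concave. Since $Q(0)=1$, we obtain $Q(m)\ge Q(n)^{m/n}$.
\end{proof}

\begin{lemma}\label{lem:record}
Let $(\FF_j)$ be a filtration and let $\rho(j)\ge0$ be $\FF_{j+1}$-measurable. Suppose that $\Pp\{\rho(j)>r\mid\FF_j\}\ge\phi(r)$ for all $j$ and $r$, where $\phi:[0,\infty)\to[0,1]$ is nonincreasing. Then, for $k\ge1$ and $\epsilon,\alpha>0$, the maximum $R_k:=\max_{0\le j<k}\rho(j)$ satisfies
\[
\Pp\{\phi(R_k)>\epsilon\}\le\exp(-k\epsilon),\qquad
\Ee[\phi(R_k)^\alpha]\le\Gamma(\alpha+1)k^{-\alpha}.
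\]
\end{lemma}
\begin{proof}
If the set $\{r:\phi(r)>\epsilon\}$ is nonempty, it is an increasing union of intervals $[0,r_i]$ with $\phi(r_i)>\epsilon$. Successive conditioning gives $\Pp\{R_k\le r_i\}\le(1-\epsilon)^k$, and the first bound follows. Integrating it against $\alpha\epsilon^{\alpha-1}\,\mathrm d\epsilon$ gives the second.
\end{proof}

\section{Probabilistic Certificates and Their Limits}

\subsection{The redundancy threshold and the optimal rate}

Define
\[
n:=d-2p-2q,\qquad\gamma:=\frac nm,\qquad\Lambda_0(r):=\omega_{d-1}\bigl(r+\nu(r)\bigr).
\]
The condition $d\ge2p+4q+2$ is equivalent to $\gamma>1$. The gain $\Lambda_0$ depends only on the sensing map, and it is linear in $r$ for linear sensors. By Assumption~\ref{ass:sensors} and Proposition~\ref{prop:largest}, the estimator $\XX^{\Lambda_0}$ is tight.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:sensors}--\ref{ass:noise}, the following hold for every $N\ge1$.
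\begin{enumerate}
\item[(a)] If $d\le2p+4q+1$, every tight estimator has $\VV_N(\Xh)\ge1/2$ and $\VV_{>N}(\Xh)=1$.
\item[(b)] If $d\ge2p+4q+2$, then, with $K:=M\,\Gamma(\gamma+1)(4m)^\gamma$,
\[
\VV_N(\XX^{\Lambda_0})\le KN^{-\gamma},\qquad
\VV_{>N}(\XX^{\Lambda_0})\le\frac K{\gamma-1}N^{1-\gamma}.
\]
\item[(c)] If $d\ge2p+4q+2$, then, with $c:=2^{-n-1}\bigl(4\binom nm\bigr)^{-\gamma}$, every tight estimator has
\[
\VV_N(\Xh)\ge cN^{-\gamma},\qquad\VV_{>N}(\Xh)\ge cN^{1-\gamma}.
\]
\end{enumerate}
The lower bounds hold already for a constant state, bounded noise and a memoryless attack.
\end{theorem}

\begin{proof}
\emph{Part (b).} For $J\in\JJ$, let
\[
\phi_J(r):=\frac1{4m}\,\mu\{v:[v]_{J,2q}>\nu(r)\},\qquad
R_{J,k}:=\max_{j<k}\rho_J(x(j),v(j)).
\]
The function $\phi_J$ is nonincreasing. Lemma~\ref{lem:key} holds for every $x$, and $v(j)$ is independent of $\FF_j$. Hence $\Pp\{\rho_J(x(j),v(j))>r\mid\FF_j\}\ge\phi_J(r)$, and Lemma~\ref{lem:record} applies.

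Suppose that $x(k)\notin\XX_k^{\Lambda_0}$. Then some explanation has $\|x'(k)-x(k)\|_2>\Lambda_0(r)$. By Proposition~\ref{prop:attack}(i), it satisfies \eqref{eq:fit} for some $J$, so $r\ge R_{J,k}$. If we had $[v(k)]_{J,n-1}\le\nu(r)$, then \eqref{eq:trim} and the identity $2p+2q+n-1=d-1$ would give
\[
[h(x(k))-h(x'(k))]_{d-1}\le r+\nu(r),
\]
and thus $\|x'(k)-x(k)\|_2\le\Lambda_0(r)$. Consequently,
\begin{equation}\label{eq:exclusion}
x(k)\notin\XX_k^{\Lambda_0}\quad\Longrightarrow\quad
[v(k)]_{J,n-1}>\nu(R_{J,k})\ \text{ for some }J\in\JJ.
\end{equation}
Given $\FF_k$, the number of sensors $s\in J$ with $\|v_s(k)\|>\nu(R_{J,k})$ is a sum of independent Bernoulli variables. It is at least $m$ with conditional probability $4m\,\phi_J(R_{J,k})$, while \eqref{eq:exclusion} requires it to be at least $n$. Lemmas~\ref{lem:tail} and~\ref{lem:record} yield
\[
\Pp\{x(k)\notin\XX_k^{\Lambda_0}\}\le\sum_{J\in\JJ}\Ee\bigl[(4m\,\phi_J(R_{J,k}))^\gamma\bigr]\le Kk^{-\gamma}.
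\]
Summing over $k>N$ gives the second bound.

For the lower bounds, choose $x^0\ne x^1$ such that $\Delta:=h(x^1)-h(x^0)$ is supported on a set $D$ of $d$ sensors. Choose $J\in\JJ$ with $|D\cap J|=\max\{d-2p,0\}$, and keep the true state at $x^0$. In each case we specify a noise law and a sequence $x'$, and use the attack of Proposition~\ref{prop:attack}(ii). A tight estimator has $\Lambda(0)=0$. By Proposition~\ref{prop:largest}, it therefore satisfies $\Xh_k\subseteq\{x'(k)\}$ whenever \eqref{eq:fit} holds with $r=0$.

\emph{Part (a).} Here $|D\cap J|\le4q+1$. For $s\in D\cap J$, let $v_s$ equal $0$ or $\Delta_s$ with probability $1/2$ each, and let $v_s=0$ otherwise. This law has median zero. Put $x'(j):=x^1$ if $v_s(j)=\Delta_s$ for at least half of the sensors in $D\cap J$, and $x'(j):=x^0$ otherwise. In both cases, $h(x^0)+v(j)$ and $h(x'(j))$ differ in at most $2q$ sensors of $J$. So \eqref{eq:fit} holds with $r=0$ for every $k$, and the state is excluded whenever $x'(k)=x^1$. These events are independent and have probability at least $1/2$.

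\emph{Part (c).} Here $|D\cap J|=n+2q$. Choose $W\subseteq D\cap J$ with $|W|=n$, and let $\pi:=\bigl(4N\binom nm\bigr)^{-1/m}$. For $s\in W$, let $v_s$ equal $\Delta_s$ or $-\Delta_s$ with probability $\pi/2$ each, and zero otherwise. Let $v_s=0$ outside $W$. Call a time \emph{loud} if at least $m$ noise blocks are nonzero, and \emph{fatal} if $v_s=\Delta_s$ for all $s\in W$. Fatal times are loud. A time is loud with probability at most $\binom nm\pi^m=1/(4N)$, and fatal with probability $(\pi/2)^n$.

Put $x'(j):=x^1$ at fatal times and $x'(j):=x^0$ otherwise. If the first loud time is $k$ and it is fatal, then \eqref{eq:fit} holds with $r=0$, so $x(k)\notin\Xh_k$. For each $k\le2N$, this event has probability at least
\[
\Bigl(1-\frac1{4N}\Bigr)^{2N}\Bigl(\frac\pi2\Bigr)^n\ge\frac12\Bigl(\frac\pi2\Bigr)^n=cN^{-\gamma}.
\]
Taking $k=N$ gives the first bound. The events are disjoint for different $k$, so summing over $N<k\le2N$ gives the second.
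\end{proof}

In the range $2p+2q+1\le d\le2p+4q+1$, the state can thus be estimated accurately, but the accuracy cannot be certified. At $d=2p+4q+2$ the behavior changes abruptly: by (b) and the Borel--Cantelli lemma, the state is almost surely excluded only finitely often. When the noise is unbounded, $\bar v_k$ grows with $k$. One may then apply (b) to the last $N+1$ outputs only, which gives exclusion probability at most $KN^{-\gamma}$ per step and a radius governed by the noise in that window.

\begin{remark}
The obstruction in (a) persists under two natural changes of the problem.

(i) Suppose that we require only the \emph{diameter} of $\Xh_k$ to vanish with the noise. The outputs in the proof of (a) are also those of a noiseless attacked system with states $x'$, so $\Xh_k$ has at most one point. When $x'(k)=x^1$, it misses the state of one of the two systems. Hence $\VV_N(\Xh)\ge1/4$.

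(ii) For linear sensors with $d\le2p+4q$, Gaussian noise defeats every gain $\Lambda$. Scale $x^1-x^0$ to have norm above $\Lambda(1)$, and split $D\cap J$ into two sets $W,W'$ of size at most $2q$. Put standard Gaussian noise on $W$ and no noise elsewhere. Let $x'(j):=x^1$ if $\|v_s(j)-\Delta_s\|\le1$ for all $s\in W$, and $x'(j):=x^0$ otherwise. Then \eqref{eq:fit} always holds with $r=1$, and the state is excluded at each step with probability bounded away from zero.
\end{remark}

\subsection{Independent experiments with temporally dependent noise}

We next use the sampling scheme of \citet{PantazisChong2026}, with $N$ training experiments and one new experiment, each on the horizon $\mathcal T:=\{0,\ldots,T\}$. For $k\in\mathcal T$, we form $\XX_k^{\Lambda_0}$ from the record that consists of all training outputs followed by the new outputs up to time $k$.

\begin{corollary}\label{cor:batch}
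Let the sensors be linear with $d\ge2p+4q+2$, and let Assumption~\ref{ass:attack} hold for the concatenated record. Suppose that the $N+1$ noise trajectories are i.i.d., and that for each $k\in\mathcal T$ the blocks $v_s(k)$ are independent with components of median zero. Let $\beta\in(0,1)$. With probability at least $1-\beta$ over the training noise $D_v$, the new experiment satisfies
\[
\Pp\bigl\{\exists k\in\mathcal T:\ x(k)\notin\XX_k^{\Lambda_0}\ \big|\ D_v\bigr\}
\le M(T+1)\left(\frac{4m}N\ln\frac{M(T+1)}\beta\right)^{\gamma}.
\]
\end{corollary}
\begin{proof}
For each pair $(J,k)$, define $\phi_{J,k}$ as in the proof of Theorem~\ref{thm:main}(b), using the law of $v(k)$. Let $R_{J,k}$ now be the maximum of $\rho_J(v(k))$ over the training experiments. Put $\epsilon:=N^{-1}\ln(M(T+1)/\beta)$. By Lemmas~\ref{lem:key} and~\ref{lem:record}, with probability at least $1-\beta$ we have $\phi_{J,k}(R_{J,k})\le\epsilon$ for all pairs. The implication \eqref{eq:exclusion} holds by the same argument as before. By Lemma~\ref{lem:tail}, each pair then contributes at most $(4m\epsilon)^\gamma$.
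\end{proof}

The training noise is never observed, and the corollary makes no assumption on the states. The plant and the controller may therefore change between training and deployment.

\subsection{The smallest certifiable gain for linear sensors}

Theorem~\ref{thm:main} does not optimize the gain. For linear sensors and symmetric noise, we now find the best gain exactly, and we allow some dependence across sensors. In this subsection, $\VV_{>N}$ is defined with the following assumption in place of Assumption~\ref{ass:noise}.

\begin{assumption}\label{ass:groups}
The vectors $v(k)$ are i.i.d.\ with an unknown law $\mu$. For a known $g\ge1$, there is an unknown partition $\Pi$ of $\Ss$ into groups of at most $g$ sensors such that the subvectors $v_P(k)$, $P\in\Pi$, are independent and each has the same law as its negative. \hfill$\square$
\end{assumption}

For $\sigma\in\{-1,1\}^\Pi$, let $\sigma v$ be obtained by multiplying each $v_P$ by $\sigma_P$. The noise vectors that can be hidden at level $r$ under all changes of sign form the closed set
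\[
G_{J,\Pi}(r):=\{v:\ \rho_J(\sigma v)\le r\ \text{ for all }\sigma\in\{-1,1\}^\Pi\}.
\]
With $\Pi$ ranging over all partitions into groups of at most $g$ sensors, define
\begin{equation}\label{eq:Omega}
\Omega:=\sup\bigl\{\|e\|_2:\ [v-Ce]_{J\setminus P,2q}\le1\ \text{ for some }J\in\JJ,\ \Pi,\ P\in\Pi,\ v\in G_{J,\Pi}(1)\bigr\}.
\end{equation}
This number depends only on the sensor matrices and on $p$, $q$ and $g$. We will use the inequality of \citet{LoomisWhitney1949} in the form given by \citet{Finner1992}. If $\mu$ is a product of $\ell\ge2$ probability measures and the measurable set $F_i$ does not depend on the $i$-th coordinate, then
\begin{equation}\label{eq:LW}
\mu(F_1\cap\cdots\cap F_\ell)\le\prod_{i=1}^\ell\mu(F_i)^{1/(\ell-1)}.
\end{equation}

\begin{theorem}\label{thm:gain}
Let the sensors be linear, let Assumptions~\ref{ass:attack} and~\ref{ass:groups} hold, and put $\kappa:=\omega_{2p+4q+g}(1)$.
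\begin{enumerate}
\item[(a)] We have $2\kappa\le\Omega\le(S+2)\kappa$. In particular, $\Omega<\infty$ if and only if $d\ge2p+4q+g+1$.
\item[(b)] If $\Omega<\infty$ and $\Lambda(r)=\Omega r$, then $\VV_{>N}(\XX^\Lambda)\le2^{S+3}SM\,N^{-1/(S-1)}$ for all $N\ge1$.
\item[(c)] If an estimator has a gain with $\Lambda(r)<\Omega r$ for some $r>0$, then $\VV_{>N}(\Xh)\ge2^{-S}$ for all $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Let $[Ce]_{2p+4q+g}\le2$, and let $D:=\{s:\|(Ce)_s\|>2\}$. Choose $J\in\JJ$ and a nonempty set $P$ of at most $g$ sensors such that $(D\cap J)\setminus P$ splits into two sets $W,W'$ of size at most $2q$. Let $\Pi$ consist of $P$ and singletons. Define $v$ as $Ce$ on $W$, as $Ce/2$ outside $D$, and as zero elsewhere. Then $[\sigma v]_{J,2q}\le1$ for all $\sigma$, so $v\in G_{J,\Pi}(1)$. Also $[v-Ce]_{J\setminus P,2q}\le1$, since the only exceptional sensors lie in $W'$. Thus $\Omega\ge\omega_{2p+4q+g}(2)=2\kappa$.

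Conversely, let $(e,J,\Pi,P,v)$ be feasible in \eqref{eq:Omega}, and let $\ell:=|\Pi|$. Change the sign of one group at a time to obtain $v=v^0,\ldots,v^\ell=-v$. Choose $e^i$ with $[v^i-Ce^i]_{J,2q}\le1$, taking $e^\ell=-e^0$. By \eqref{eq:trim}, $[C(e^i-e^{i-1})]_{2p+4q+g}\le2$, so $\|e^i-e^{i-1}\|_2\le2\kappa$. Summing gives $\|e^0\|_2\le S\kappa$. In the same way $\|e-e^0\|_2\le2\kappa$, and hence $\Omega\le(S+2)\kappa$.

\emph{Part (b).} Let $\Pi$ be the true partition. Since $g<d\le S$, it has $\ell\ge2$ groups. For $J\in\JJ$ and $P\in\Pi$, let $F_{J,P}(r)$ be the set of vectors that cannot be moved into $G_{J,\Pi}(r)$ by changing only the blocks in $P$. This set does not depend on $v_P$, is disjoint from $G_{J,\Pi}(r)$, and decreases with $r$. Membership in it is jointly Borel in $(v,r)$, because projections of closed sets are $\sigma$-compact. Put
\[
F_J(r):=\bigcap_{P\in\Pi}F_{J,P}(r),\qquad
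\phi_J(r):=2^{-S}\bigl(1-\mu(G_{J,\Pi}(r))\bigr),\qquad
\alpha:=\frac S{S-1}.
\]
Each $\sigma v$ has law $\mu$, so a union bound gives $\mu\{\rho_J>r\}\ge\phi_J(r)$. By \eqref{eq:LW} and $\ell/(\ell-1)\ge\alpha$, we also have $\mu(F_J(r))\le(2^S\phi_J(r))^\alpha$.

Suppose that $x(k)\notin\XX_k^\Lambda$. By Proposition~\ref{prop:attack}(i), there are $J\in\JJ$, a level $r\ge R_{J,k}:=\max_{j<k}\rho_J(v(j))$ and a vector $e=x'(k)-x(k)$ such that
\[
[v(k)-Ce]_{J,2q}\le r,\qquad\|e\|_2>\Omega r.
\]
Increasing $r$ slightly, we may assume $r>0$. If some $\tilde v\in G_{J,\Pi}(r)$ agreed with $v(k)$ outside a group $P$, then $(e/r,J,\Pi,P,\tilde v/r)$ would be feasible in \eqref{eq:Omega}, which is impossible. Hence $v(k)\in F_J(r)\subseteq F_J(R_{J,k})$. The vector $v(k)$ is independent of $R_{J,k}$, so Lemma~\ref{lem:record}, with the filtration generated by the noise, gives
\[
\Pp\{x(k)\notin\XX_k^\Lambda\}\le M\,2^{S\alpha}\,\Gamma(\alpha+1)\,k^{-\alpha}\le2^{S+3}Mk^{-\alpha}.
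\]
Here we used $1<\alpha\le2$ and $S\alpha\le S+2$. Finally, $\sum_{k>N}k^{-\alpha}\le(S-1)N^{-1/(S-1)}$.

\emph{Part (c).} By scaling \eqref{eq:Omega}, there are $J$, $\Pi$, $P\in\Pi$, $v\in G_{J,\Pi}(r)$ and $e$ with $[v-Ce]_{J\setminus P,2q}\le r$ and $\|e\|_2>\Lambda(r)$. Let $\tilde v$ equal $Ce$ on $P$ and $v$ elsewhere, so that $[\tilde v-Ce]_{J,2q}\le r$. Fix $\pi\in(0,1)$. At each time, draw a uniform sign vector $\sigma$ and, independently, let the noise be $\sigma v$ with probability $1-\pi$ and $\sigma\tilde v$ with probability $\pi$. Since $v$ and $\tilde v$ differ only in $P$, this law satisfies Assumption~\ref{ass:groups}.

Keep the state at zero. Put $x'(j):=e$ if $v(j)=\tilde v$, and otherwise let $x'(j)$ attain $\rho_J(v(j))$. Use the attack of Proposition~\ref{prop:attack}(ii). Let $\tau$ be the first time at which the option of probability $\pi$ is drawn. It is almost surely finite. With probability at least $2^{-S}(1-\pi)^{N+1}$, we have $\tau>N$ and $v(\tau)=\tilde v$. On this event, \eqref{eq:fit} holds with $k=\tau$, so $\Xh_\tau\subseteq\BB(e,\Lambda(r))$ by Proposition~\ref{prop:largest}. This ball does not contain the state. Letting $\pi\downarrow0$ completes the proof.
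\end{proof}

By \eqref{eq:known}, the best gain for a known noise bound has slope $2\omega_{2p+2q}(1)$. Without a noise model, the slope is governed by the conditioning that remains after $2q+g$ more sensors are removed.

\section{A Worked Example}

Consider $S$ sensors that all measure one scalar state, so that $h_s(x)=x$ and $d=S$. Let $g=1$ and $S':=S-2p$. With a known noise bound, the best slope is $2$ as soon as $S'\ge2q+1$. Without one, there are three regimes.

\begin{proposition}\label{prop:example}
For identical scalar sensors and $g=1$,
\[
\Omega=\begin{cases}
\infty,&S'\le4q+1,\\
3,&4q+2\le S'\le6q+2,\\
2,&S'\ge6q+3.
\end{cases}
\]
\end{proposition}
\begin{proof}
Theorem~\ref{thm:gain}(a) gives the first case, and gives $\Omega\ge2$ in the other two. Let $S'\ge2m$, and let $(e,J,\Pi,P,v)$ be feasible in \eqref{eq:Omega} with $b:=|e|-1>0$. At least $S'-m\ge m$ entries of $v$ in $J$ have magnitude at least $b$. Choose signs that make $m$ of these entries positive and all other entries nonpositive. Since $v\in G_{J,\Pi}(1)$, some interval of length $2$ misses at most $m-1$ of the signed entries in $J$. It therefore contains an entry that is at least $b$ and an entry that is at most $0$. Thus $b\le2$ and $\Omega\le3$. If $S'\ge3m$, at least $m$ signed entries are at most $-b$, and the interval contains one of them. Then $b\le1$ and $\Omega\le2$.

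If $2m\le S'<3m$, let $v$ have $m$ entries equal to $0$ and $S'-m\le2m-1$ entries equal to $2$ on $J$. Under any choice of signs, one of the intervals $[0,2]$ and $[-2,0]$ misses at most $m-1$ entries, so $v\in G_{J,\Pi}(1)$. Taking $P$ to be one of the zero entries makes $e=3$ feasible.
\end{proof}

Against one moving attacked sensor ($p=0$, $q=1$), three sensors suffice to estimate the state, and six are needed to certify the estimate. Under symmetric noise, nine give the same worst-case gain as a known noise bound. With eleven sensors, Theorem~\ref{thm:main} gives $\Lambda_0(r)=11r$, $\gamma=3$ and $\VV_{>N}\le5184/N^2$. After $10^4$ steps, the probability of ever again excluding the state is then below $6\cdot10^{-5}$, for all dynamics and all noise laws and attacks allowed by Assumptions~\ref{ass:attack} and~\ref{ass:noise}.

\section{Concluding Remarks}

For regular sensors whose noise is independent, identically distributed in time and of median zero, redundancy can replace a noise model exactly when $d\ge2p+4q+2$. The same condition gives guarantees over an infinite horizon, at a rate that no tight estimator can improve in order. For linear sensors and symmetric noise, we also identified the smallest gain that can be certified over an infinite horizon.

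Two limitations remain. The bound in Theorem~\ref{thm:gain}(b) decays slowly and has a constant exponential in $S$, and we do not know the optimal rate at the exact gain $\Omega$. Our security index also counts only instantaneous redundancy, because the dynamics are arbitrary. How far partial knowledge of the dynamics lowers the threshold is open.

\begin{thebibliography}{99}
\small

\bibitem[Bertsekas and Rhodes(1971)]{BertsekasRhodes1971}
D.~P. Bertsekas and I.~B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Transactions on Automatic Control}, 16(2):117--128, 1971.

\bibitem[Chong and Kuijper(2016)]{ChongKuijper2016}
M.~S. Chong and M.~Kuijper. Vulnerability of linear systems against sensor attacks---a system's security index. arXiv:1602.06594, 2016.

\bibitem[Chong et~al.(2015)]{ChongEtAl2015}
M.~S. Chong, M.~Wakaiki, and J.~P. Hespanha. Observability of linear systems under adversarial attacks. In \emph{American Control Conference}, 2015.

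\bibitem[Cs\'aji et~al.(2015)]{CsajiEtAl2015}
B.~C. Cs\'aji, M.~C. Campi, and E.~Weyer. Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. \emph{IEEE Transactions on Signal Processing}, 63(1):169--181, 2015.

\bibitem[Fawzi et~al.(2014)]{FawziEtAl2014}
H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Transactions on Automatic Control}, 59(6):1454--1467, 2014.

\bibitem[Finner(1992)]{Finner1992}
H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4):1893--1901, 1992.

\bibitem[Garay(1994)]{Garay1994}
J.~A. Garay. Reaching (and maintaining) agreement in the presence of mobile faults. In \emph{International Workshop on Distributed Algorithms}, 1994.

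\bibitem[Huang et~al.(2026)]{HuangEtAl2026}
Y.~Huang, Z.~Zhang, P.~Xie, Z.~Zeng, and A.~Alanwar. Conformalized data-driven reachability analysis with PAC guarantees. arXiv:2603.12220, 2026.

\bibitem[Keilson and Gerber(1971)]{KeilsonGerber1971}
J.~Keilson and H.~Gerber. Some results for discrete unimodality. \emph{Journal of the American Statistical Association}, 66(334):386--389, 1971.

\bibitem[Lauricella and Fagiano(2020)]{LauricellaFagiano2020}
M.~Lauricella and L.~Fagiano. Set membership identification of linear systems with guaranteed simulation accuracy. \emph{IEEE Transactions on Automatic Control}, 65(12):5189--5204, 2020.

\bibitem[Loomis and Whitney(1949)]{LoomisWhitney1949}
L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality. \emph{Bulletin of the American Mathematical Society}, 55:961--962, 1949.

\bibitem[Luo and Gao(2024)]{LuoGao2024}
Y.~Luo and C.~Gao. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.

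\bibitem[Marzullo(1990)]{Marzullo1990}
K.~Marzullo. Tolerating failures of continuous-valued sensors. \emph{ACM Transactions on Computer Systems}, 8(4):284--304, 1990.

\bibitem[Milanese and Vicino(1991)]{MilaneseVicino1991}
M.~Milanese and A.~Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. \emph{Automatica}, 27(6):997--1009, 1991.

\bibitem[Mishra et~al.(2017)]{MishraEtAl2017}
S.~Mishra, Y.~Shoukry, N.~Karamchandani, S.~Diggavi, and P.~Tabuada. Secure state estimation against sensor attacks in the presence of noise. \emph{IEEE Transactions on Control of Network Systems}, 4(1):49--59, 2017.

\bibitem[Niazi et~al.(2023)]{NiaziEtAl2023}
M.~U.~B. Niazi, M.~S. Chong, A.~Alanwar, and K.~H. Johansson. Secure set-based state estimation for safety-critical applications under adversarial attacks on sensors. arXiv:2309.05075, 2023.

\bibitem[Pantazis and Chong(2026)]{PantazisChong2026}
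G.~Pantazis and M.~S. Chong. Set-based state estimation for unknown dynamical systems from noisy output data with probabilistic guarantees. arXiv:2611.19716, 2026.

\bibitem[Robins and van~der Vaart(2006)]{RobinsVaart2006}
J.~Robins and A.~van~der Vaart. Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34(1):229--253, 2006.

\bibitem[Steele(1986)]{Steele1986}
J.~M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14(2):753--758, 1986.

\bibitem[Wilks(1941)]{Wilks1941}
S.~S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}, 12(1):91--96, 1941.

\bibitem[Yang and Lv(2021)]{YangLv2021}
T.~Yang and C.~Lv. A secure sensor fusion framework for connected and automated vehicles under sensor attacks. arXiv:2103.00883, 2021.

\end{thebibliography}
\end{document}
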